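# Realized-Toxicity Control at Polylogarithmic Regret: Minimax Dosage Selection from One Bit per Patient

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dose-finding, every patient's probability of a toxic reaction must stay below a level $\delta$. Existing algorithms assume a known dose–response shape, observe toxicity as a real number, and have regret $\tilde{\mathcal O}(d\sqrt T)$. We assume that the maximum tolerated dosage is linear in the context. Each patient has their own unknown toxicity curve, with smoothness $\beta\in[1,2]$ at that dosage. The contexts form an arbitrary fixed sequence, and the learner sees only whether a reaction occurred. We prove that the minimax regret is

$$\tilde\Theta\Big(T\min\Big\{1,\sqrt d\,\Big(\frac{d}{\delta T}\Big)^{\beta/2}\Big\}\Big).$$

For smooth curves this is $\tilde\Theta(\min\{T,d^{3/2}/\delta\})$. The regret is thus polylogarithmic in $T$, although the constraint binds in every round. We also find the minimax regret when risk is controlled conditionally on the past, and we show that a small eluder dimension does not give the fast rate.

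## 1 Introduction

A dose-finding study learns from the same patients it has to protect. A bound on average toxicity says little about any one of them. For this reason, Anonymous (n.d.) proposed to constrain the *realized* toxicity $C_t$ of each patient, by requiring $\mathbb P(C_t>\tau)\le\delta$ in every round.

That work, like Dragazis & Pacchiano (2026), meets the requirement by pessimism. It selects a dosage that is feasible throughout a confidence set, and it pays the width of that set in every round. The analysis uses a multiplicative model, in which an arbitrarily small dosage reveals as much as a full one. In many trials the toxicity curve is unknown and varies between patients, and the recorded outcome is binary.

We determine what the realized constraint costs in this harder setting. Pessimism then fails for exponentially many rounds, yet the constraint itself is cheap. A dosing error with mean zero changes a patient's risk and benefit only at second order. The learner therefore needs a prediction with very small *bias* for each patient. The difficulty is to produce it from binary outcomes, with unknown slopes and no distribution on the contexts. We do so with a cascade of least squares filters.

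**Contributions.** Write $\mathfrak R_\beta=T\min\{1,\sqrt d\,(d/(\delta T))^{\beta/2}\}$. Theorems 5.1 and 6.1 and Proposition 4.1 give the following minimax regrets.

| Requirement | Minimax regret |
|---|---|
| Each patient's risk is at most $\delta$ | $\tilde\Theta(\mathfrak R_\beta)$ |
| The same, conditionally on the past | $\tilde\Theta(\mathfrak R_\beta+\min\{T,\sqrt{dT/\delta}\})$ |
| Every selected dosage is feasible | $\Theta(T)$ for $T\le \exp((d-1)/16)$ |

One algorithm, with two settings of its safety margin, attains the first two rates in time $\mathcal O(d^2\log T)$ per round. To our knowledge, the first row gives the first polylogarithmic regret bound for contextual dosage selection under a binding per-patient constraint.

## 2 Problem Formulation

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $[a]$ for the point of $[0,1]$ nearest to $a$. The letter $C$ without a subscript denotes constants that depend only on the parameter $\kappa$ below, and $c$ denotes positive absolute constants. Tildes hide constants depending on $\kappa$ and powers of $\log T$ and $\log(2+LS)$. We take $T\ge2$.

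Patient $t$ has a context $X_t\in\mathbb R^d$, a toxicity curve $p_t:[0,1]\to[0,1]$ and an efficacy curve $r_t:[0,1]\to\mathbb R$. These are fixed before the trial and unknown to the learner. In round $t$ the learner sees $X_t$, selects a possibly random dosage $\alpha_t\in[0,1]$, and observes $Y_t=\mathbb 1\{C_t>\tau\}$. Given the past and $\alpha_t$, this bit has mean $p_t(\alpha_t)$.

The parameters $T$, $L$, $S$, $\delta\in(0,1)$, $\beta\in[1,2]$ and $\kappa\ge16$ are known.

**Assumption 1** (Linear maximum tolerated dosage). *We have $\|X_t\|\le L$ and $p_t(0)=0$. For some $\mu^*$ with $\|\mu^*\|\le S$, the dosage $m_t=\langle X_t,\mu^*\rangle$ lies in $[1/4,3/4]$ and satisfies $p_t(m_t)=\delta$.*

**Assumption 2** (Regular crossing). *Let $\phi_t(u)=p_t(m_t+u)/\delta-1$. There is an unknown $f_t\in[1/\kappa,\kappa]$ such that, for all $u\neq0$ with $m_t+u\in[0,1]$,*
$$1/\kappa\le\phi_t(u)/u\le\kappa,\qquad|\phi_t(u)-f_tu|\le\kappa|u|^\beta .$$

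**Assumption 3** (Increasing efficacy). *The curve $r_t$ is nondecreasing. For some $r'_t\in[0,\kappa]$ and the same values of $u$, it satisfies $r_t(m_t+u)\ge r_t(m_t)+r_t'u-\kappa|u|^\beta$.*

An *instance* is a sequence of patients satisfying these assumptions. The best feasible dosage is $m_t$, so the regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,[r_t(m_t)-r_t(\alpha_t)].$$
Each term is at most $2\kappa$. Assumption 2 measures risk relative to $\delta$ and implies $p_t\le2\kappa\delta$. All statements about the dependence on $\delta$ are for fixed $\kappa$.

To compare with Anonymous (n.d.), let a physical dosage $v$ cause toxicity $v(\langle X_t,\mu\rangle+\xi)$, where $\xi$ has an unknown positive Lipschitz density. Label a compact range of positive dosages affinely in $-\tau/v$, and reserve the label $0$ for no treatment. The best feasible label is then affine in $X_t$. If it lies in $[1/4,3/4]$, Assumptions 1 and 2 hold with contexts $(1,X_t)$, with $\beta=2$, and with a suitable $\kappa$. Our benchmark uses the true quantile of $\xi$, where theirs uses a sub-Gaussian upper bound.

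That paper also allows adaptive contexts, optimal dosages on the boundary, and efficacy of unknown sign. We do not treat these cases.

## 3 Related Work

The closest results are the $\tilde{\mathcal O}(d\sqrt T)$ and eluder dimension bounds of Anonymous (n.d.) and Dragazis & Pacchiano (2026). They build on bandits with stage-wise expected costs (Amani et al., 2019; Pacchiano et al., 2021). Gangrade et al. (2024) obtain polylogarithmic efficacy regret together with $\tilde{\mathcal O}(\sqrt T)$ constraint violation. They show that one of the two must be of order $\sqrt T$ when positive parts are summed along each run.

Finding a quantile from binary responses goes back to Robbins & Monro (1951). Lai & Robbins (1979) obtain logarithmic cumulative squared error, without contexts or a safety constraint. Online conformal methods (Gibbs & Candès, 2021; Angelopoulos et al., 2024) control error frequency averaged over time. Useful guarantees at every context require structural assumptions (Barber et al., 2021).

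It is classical that estimation error affects parametric prediction limits only at second order (Barndorff-Nielsen & Cox, 1996). Bai et al. (2021) and Lin et al. (2024) study how related biases grow with the dimension, for i.i.d. samples.

We borrow several tools:

- Sorting rounds by confidence width is due to Auer (2002), and our counting lemma is the determinant argument of Abbasi-Yadkori et al. (2011).
- Each filter takes an online Newton step (Hazan et al., 2007). Its energy estimate follows the $H^\infty$ analysis of adaptive filters (Hassibi et al., 1996).
- Mixing a risky action with a safer one appears in Pacchiano et al. (2021).
- The lower bounds use nearly orthogonal contexts, as in Lattimore et al. (2020). They also use the fact that a wide Gaussian hides a periodic phase (Micciancio & Regev, 2007).

## 4 Constraint Formulation

Let $\mathcal H_{t-1}$ contain everything the learner has seen or drawn before round $t$. We call a policy

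- **safe** if $\mathbb P(C_t>\tau)\le\delta$ for all $t$;
- **conditionally safe** if, with probability at least $1-T^{-2}$, $\mathbb P(C_t>\tau\mid\mathcal H_{t-1})\le\delta$ for all $t$;
- **overdose-free** if, with probability at least $1-T^{-2}$, $\alpha_t\le m_t$ for all $t$.

Each property must hold on every instance. The probabilities are over outcomes and the learner's coins. None of them averages over patients or contexts.

Pessimistic algorithms are overdose-free. When the curves are unknown, this prevents learning for a very long time.

**Proposition 4.1.** *Let $\delta\le1/5$, $LS\ge2\sqrt d$ and $T\le\exp((d-1)/16)$. Every overdose-free policy has $\mathcal R(T)\ge T/4-1$ on some instance.*

*Proof.* See B.1. □

### 4.1 Algorithm

Set
$$J=\lceil\log_2T\rceil,\qquad h_j=2^{-j/2},\qquad\rho_j=\frac{\delta h_j^2}{40\kappa^2},\qquad\gamma=10\kappa,\qquad\lambda=\frac1{TS^2}.$$
We keep $J$ filters $(\Sigma_j,\hat\mu_j)$, each initialized to $(\lambda I,0)$. To *feed* a number $y$ to filter $j$ in round $t$ means to perform, in this order,
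$$\Sigma_j\leftarrow\Sigma_j+X_tX_t^\top,\qquad\hat\mu_j\leftarrow\hat\mu_j+(y-\langle X_t,\hat\mu_j\rangle)\,\Sigma_j^{-1}X_t .$$

**Algorithm 1: Cascade Dosing.** The input is a list of margins $M_0,\dots,M_J$. In round $t$:

1. Let the *level* $j=j_t$ be the largest $j\in\{1,\dots,J\}$ with $\|X_t\|^2_{\Sigma_j^{-1}}\le\rho_j$, and predict $a_t=\langle X_t,\hat\mu_j\rangle$. If there is no such index, set $j_t=0$ and $a_t=1/2$.
2. Using an independent coin, declare the round a *probe* with probability $1/(2\kappa)$.
3. In a probe, give $\alpha_t=[a_t]$ and compute $Z_t=Y_t/\delta-1+a_t-[a_t]$. If $j\ge1$, feed $a_t-\gamma Z_t$ to filter $j$. If $j<J$, feed $a_t$ to filter $j+1$.
4. Otherwise, give $\alpha_t=[a_t-M_j]$ if $M_j\le1/8$, and $\alpha_t=0$ if $M_j>1/8$. Update nothing.

Each filter copies its predecessor on contexts that are new to it. Once a context is familiar, the filter corrects itself from outcomes, and the large gain $\gamma$ damps the error it inherited. The margin is applied only outside probes, so it never biases the estimates.

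### 4.2 Choice of the margin

Let $D=d\log(3+T^2L^2S^2)$ and $K=3\kappa+\log(2T^3)$. For a large enough constant $A=A(\kappa)\ge1$, we use one of
$$M_j=A\sqrt D\,h_j^\beta,\tag{1}$$
$$M_j=A\big(Kh_j+\sqrt D\,(Kh_j)^\beta\big).\tag{2}$$
At level $j$, the noise in the prediction has scale $h_j$. For $\beta>1$ and large $j$, margin (1) is far smaller than that noise.

## 5 Regret Analysis

Once the coins are fixed, the probes, levels and matrices are deterministic. A second subscript $t$ denotes a value at the start of round $t$.

Define a *trajectory* to be a family of vectors $\nu_{j,t}$ with *outputs* $e_t=\langle X_t,\nu_{j_t,t}\rangle$. At level $0$ the output is an arbitrary given number. The vectors change only in probes, where, with $j=j_t$,
$$\begin{aligned}\nu_{j,t+1}&=\nu_{j,t}-\gamma(s_te_t+\zeta_t)\,\Sigma_{j,t+1}^{-1}X_t&&\text{if }j\ge1,\\ \nu_{j+1,t+1}&=\nu_{j+1,t}-(\langle X_t,\nu_{j+1,t}\rangle-e_t)\,\Sigma_{j+1,t+1}^{-1}X_t&&\text{if }j<J.\end{aligned}\tag{3}$$
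The *slopes* $s_t\in[1/(2\kappa),2\kappa]$ and the *disturbances* $\zeta_t\in\mathbb R$ are arbitrary.

Let $\xi_t=(Y_t-p_t(\alpha_t))/\delta$. Let $g_t$ be the output of the trajectory that starts at zero, has slopes $f_t$ and disturbances $\xi_t$, and has output zero at level $0$. We decompose the prediction error as
$$a_t-m_t=\underbrace{g_t}_{\text{centered noise}}+\underbrace{b_t}_{\text{remainder}}.\tag{4}$$

### 5.1 Analysis of the Regret

**Lemma 5.1.** *The number $n_j$ of probes at level $j$ is at most $4D/\rho_j$, for $0\le j\le J$.*

*Proof.* See A.1. □

The main estimate says that the cascade forgets geometrically, whatever the contexts and slopes are.

**Lemma 5.2.** *Let $t_0\le t$ and $j=j_t\ge1$. Let $P_i$ be the set of level-$i$ probes in $[t_0,t)$. Every trajectory satisfies*
$$e_t^2\le\rho_j\Big[\sum_{i=1}^j4^{i-j}\Big(\|\nu_{i,t_0}\|^2_{\Sigma_{i,t_0}}+50\kappa^2\sum_{n\in P_i}\zeta_n^2\Big)+4^{1-j}\sum_{n\in P_0}e_n^2\Big].$$

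*Proof.* See A.2. □

This one inequality controls both terms of (4).

**Lemma 5.3.** *Conditionally on the coins, for every $t$ with $j=j_t\ge1$,*
$$\mathbb Eg_t=0,\qquad\mathbb E\exp(|g_t|/h_j)\le2\exp(3\kappa),\qquad\mathbb Eb_t^2\le CDh_j^{2\beta}.$$
*With probability at least $1-T^{-2}$, all such $t$ satisfy $|g_t|\le Kh_{j_t}$ and $|b_t|\le C\sqrt D(Kh_{j_t})^\beta$.*

*Proof.* See A.3 and A.4. □

**Lemma 5.4.** *Let $g,b\in\mathbb R$, $M\in[0,1/8]$ and $\alpha=[m_t+g+b-M]$. Then*
$$\begin{aligned}p_t(\alpha)/\delta-1&\le f_tg+8\kappa^3(|b|+|g|^\beta)-M/(2\kappa),\\ r_t(m_t)-r_t(\alpha)&\le-r_t'g+10\kappa(|b|+|g|^\beta+M).\end{aligned}$$

*Proof.* See A.5. □

**Theorem 5.1.** *With margins (1), Algorithm 1 is safe, and on every instance*
$$\mathcal R(T)\le C\sqrt D\;T\Big(\frac{D\log T}{\delta T}\Big)^{\beta/2}.\tag{5}$$
*In particular, $\mathcal R(T)\le CD^{3/2}\log T/\delta$ when $\beta=2$. With margins (2), the algorithm is both safe and conditionally safe. Its regret is then at most $CK\sqrt{DT\log T/\delta}$ plus $K^\beta$ times the right side of (5).*

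*Proof.* See A.6. □

The proof bounds each patient's expected loss separately. It never offsets one patient's loss against another's gain.

## 6 Lower Bounds

Throughout this section $\delta\le1/5$ and $r_t(\alpha)=\alpha$. Efficacy is thus known, and observing it would not help.

**Lemma 6.1.** *A safe policy satisfies $\mathbb E|\alpha_t-m_t|^\beta\le17\,\mathbb E(m_t-\alpha_t)$ on every instance and for every $t$. For a conditionally safe policy, the same inequality holds conditionally on $\mathcal H_{t-1}$ with probability at least $1-T^{-2}$. In both cases,*
$$\mathbb E(m_t-\alpha_t)\ge\tfrac1{17}\mathbb E|\alpha_t-m_t|^\beta-T^{-2}.\tag{6}$$

*Proof.* See B.2. □

**Theorem 6.1.** *Let $LS\ge2\sqrt d$, and let $T$ exceed an absolute constant.*

1. *Every safe or conditionally safe policy has $\mathcal R(T)\ge c\,\mathfrak R_\beta/\log^5T$ on some instance.*
2. *Every conditionally safe policy has $\mathcal R(T)\ge c\min\{T,\sqrt{dT/\delta}\}$ on some instance.*

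*Proof.* See B.3 and B.4. □

The extra factor $\sqrt d$ in $\mathfrak R_\beta$ arises as follows. The learner can locate each $m_t$ only to within about $\sqrt{d/(\delta T)}$. A ripple of slightly shorter wavelength $w$ in a toxicity curve is therefore invisible. Such a ripple moves the maximum tolerated dosage by $w^\beta$. When these moves are aligned across earlier patients, they move the current patient's dosage by about $\sqrt d\,w^\beta$.

## 7 Non-linear Costs

The dimension enters Theorem 5.1 only through a determinant. The theorem therefore holds when the maximum tolerated dosage has norm at most $S$ in a reproducing kernel Hilbert space. One takes $D=1+\sup\log\det(I+TS^2\mathsf K)$, where the supremum is over kernel matrices $\mathsf K$ of $T$ contexts.

The $\sqrt T$ bound of Anonymous (n.d.) extends further, to small classes with small eluder dimension. The fast rate does not.

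**Theorem 7.1.** *Let $T=2^k$, $\delta=1/5$ and $\beta=2$. There is a class $\mathcal G$ of $T+1$ functions, with eluder dimension at most $k+1$ at every scale, with the following property. If linearity in Assumption 1 is replaced by $m_t=G(X_t)$ for an unknown $G\in\mathcal G$, then every safe policy has $\mathcal R(T)\ge\sqrt T/200$ on some instance.*

*Proof.* See Appendix C. □

## 8 Possible Extensions

We have not optimized the logarithms or the dependence on $\kappa$, and the constants are too large for a trial of ordinary size. Our results leave open how far smoothness beyond $\beta=2$ lowers the exponent $3/2$. It would also be useful to know which non-linear classes admit polylogarithmic regret, and whether the cascade extends to drug combinations.

## A Appendix: Upper Bounds

### A.1 Counting the probes

A probe at level $j<J$ has $\|X_t\|^2_{\Sigma_{j+1}^{-1}}>\rho_{j+1}$, so it multiplies $\det\Sigma_{j+1}$ by at least $1+\rho_{j+1}$. Over the whole trial this determinant grows by a factor of at most $(1+TL^2/\lambda)^d\le\exp(D)$. Hence $n_j\le2D/\rho_{j+1}=4D/\rho_j$. At the last level, $n_J\le T\le2^J\le4D/\rho_J$. □

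### A.2 Proof of Lemma 5.2

Consider an update $\Sigma^+=\Sigma+xx^\top$, $\nu^+=\nu-u(\Sigma^+)^{-1}x$. Put $z=\langle x,\nu\rangle$ and $\ell=x^\top(\Sigma^+)^{-1}x\le\min\{1,x^\top\Sigma^{-1}x\}$. Expanding gives
$$\|\nu^+\|_{\Sigma^+}^2-\|\nu\|_\Sigma^2=z^2-2uz+\ell u^2.\tag{7}$$

In the second line of (3), in a round $n$, we have $u=z-e_n$. So (7) is at most $(z-u)^2=e_n^2$.

In the first line, $z=e_n$ and $u=\gamma(sz+\zeta)$, and $\gamma\ell\le\gamma\rho_1\le1/(8\kappa)$. Since $1/(2\kappa)\le s\le2\kappa$,
$$\ell u^2\le\tfrac12\gamma sz^2+\kappa\gamma\zeta^2,\qquad2\gamma|\zeta z|\le\tfrac12\gamma sz^2+4\kappa\gamma\zeta^2 .$$
So (7) is at most $(1-\gamma s)z^2+5\kappa\gamma\zeta^2\le-4e_n^2+50\kappa^2\zeta_n^2$.

Let $E_i=\sum_{n\in P_i}e_n^2$ and $I_i=\|\nu_{i,t_0}\|^2_{\Sigma_{i,t_0}}+50\kappa^2\sum_{n\in P_i}\zeta_n^2$. Summing over the updates of filter $i$ gives
$$\|\nu_{i,t}\|^2_{\Sigma_{i,t}}+4E_i\le I_i+E_{i-1}.$$
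Apply this with $i=j$, and substitute $E_i\le(I_i+E_{i-1})/4$ for $i=j-1,\dots,1$. Finally, $e_t^2\le\rho_j\|\nu_{j,t}\|^2_{\Sigma_{j,t}}$ by Cauchy–Schwarz and the definition of the level. □

### A.3 Analyzing the noise

Condition on all the coins. The $\xi_n$ remain martingale differences. They satisfy $|\xi_n|\le1/\delta$ and have conditional variance at most $2\kappa/\delta$.

The slopes $f_n$ are deterministic, so $g_t=\sum_{n<t}w_n\xi_n$ with deterministic weights $w_n$. We bound these weights by running the same linear system on two other disturbances.

First take $\zeta_n=w_n$. Lemma 5.2 gives $(\sum w_n^2)^2\le50\kappa^2\rho_j\sum w_n^2$. Hence $\sum w_n^2\le50\kappa^2\rho_j$.

Next take a unit disturbance at a single probe $n$ of level $i\ge1$. At time $n+1$ only $\nu_i$ is nonzero, and $\|\nu_{i,n+1}\|^2_{\Sigma_{i,n+1}}\le\gamma^2\rho_i$. Apply Lemma 5.2 with $t_0=n+1$. If $i>j$, it gives $w_n=0$. Otherwise it gives $w_n^2\le\rho_j4^{i-j}\gamma^2\rho_i\le\gamma^2\rho_j^2$.

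Therefore $|w_n\xi_n|\le\gamma\rho_j/\delta\le h_j$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, one round at a time, we obtain
$$\mathbb E\exp(\pm g_t/h_j)\le\exp\Big(\frac{2\kappa}{\delta}\cdot\frac{50\kappa^2\rho_j}{h_j^2}\Big)\le\exp(3\kappa).$$
Also $\mathbb Eg_t=0$. By Markov's inequality and a union bound, the event $\mathcal E=\{|g_t|\le Kh_{j_t}\text{ for all }t\}$ has probability at least $1-T^{-2}$.

### A.4 Analyzing the remainder

For $x\in\mathbb R$, let $u=[m_t+x]-m_t$ and define $\psi_t(x)=\phi_t(u)+(x-u)$. In a probe, $Z_t=\psi_t(a_t-m_t)+\xi_t$.

The numbers $u$ and $x-u$ never have opposite signs. Moreover $|x-u|\le(|x|-1/4)_+\le\min\{|x|,x^2\}\le|x|^\beta$. So for all $x\ne0$,
$$\psi_t(x)/x\in[1/\kappa,\kappa],\qquad|\psi_t(x)-f_tx|\le2\kappa|x|^\beta .$$

We claim that for all real $g,b$ one can write
$$\psi_t(g+b)=f_tg+sb+\zeta,\qquad s\in[1/(2\kappa),2\kappa],\qquad|\zeta|\le6\kappa^3|g|^\beta.\tag{8}$$
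Let $\sigma=\psi_t(g+b)/(g+b)$, or $\sigma=f_t$ if $g+b=0$. Then $\psi_t(g+b)=f_tg+\sigma b+(\sigma-f_t)g$.

- If $|b|>2\kappa^2|g|$, take $s=\sigma+(\sigma-f_t)g/b$ and $\zeta=0$. Here $|s-\sigma|\le1/(2\kappa)$.
- Otherwise $|g+b|\le3\kappa^2|g|$. Take $s=\sigma$ and $\zeta=(\sigma-f_t)g$, so that $|\zeta|\le2\kappa(3\kappa^2)^{\beta-1}|g|^\beta$.

This proves (8).

Now subtract the trajectory defining $g_t$ from the errors $\hat\mu_{j,t}-\mu^*$. By (8), the difference is a trajectory with outputs $b_t$ and disturbances $|\zeta_n|\le6\kappa^3|g_n|^\beta$. Each filter starts with squared norm at most $\lambda S^2=1/T$, and the level-$0$ outputs have modulus at most $1$. The slopes are random, which is harmless because Lemma 5.2 is deterministic. Thus
$$b_t^2\le\rho_j\Big[\sum_{i=1}^j4^{i-j}\Big(\frac1T+C\sum_{n\in P_i}|g_n|^{2\beta}\Big)+4^{1-j}n_0\Big].\tag{9}$$

For $0\le i\le j$, Lemma 5.1 and $\beta\le2$ give
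$$\rho_j4^{i-j}n_ih_i^{2\beta}\le4D\,2^{(3-\beta)(i-j)}h_j^{2\beta}\le4D\,2^{i-j}h_j^{2\beta}.$$
Also $\rho_j/T\le2h_j^4\le2h_j^{2\beta}$, since $2^J<2T$.

By A.3, $\mathbb E|g_n|^{2\beta}\le Ch_i^{2\beta}$ for $n\in P_i$. Taking expectations in (9) and summing the geometric series gives $\mathbb Eb_t^2\le CDh_j^{2\beta}$. On $\mathcal E$, the same sum gives $b_t^2\le CD(Kh_j)^{2\beta}$. This completes the proof of Lemma 5.3. □

### A.5 Proof of Lemma 5.4

Let $\omega=m_t+g+b-M-\alpha$ be the amount removed by clipping. Then
$$|\omega|\le|b|+(|g|-1/8)_+\le|b|+2|g|^\beta .$$
We have $p_t(\alpha)/\delta-1=\psi_t(g+b-M)-\omega$. Applying (8) to the pair $(g,b-M)$ gives the first inequality.

For the second, write $\alpha-m_t=g+v$, where $|v|\le2|b|+2|g|^\beta+M$. Since $|g+v|\le1$, comparing $|v|$ with $|g|$ shows that $|g+v|^\beta\le4|g|^\beta+2|v|$. Assumption 3 then bounds the loss by $-r'_tg+3\kappa|v|+4\kappa|g|^\beta$. □

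### A.6 Proof of Theorem 5.1

Condition on the coins before round $t$. They determine $j=j_t$, and the coin of round $t$ is independent of $(g_t,b_t)$.

*Case $M_j>1/8$.* This includes $j=0$. The dosage is zero outside a probe, so the risk given $\mathcal H_{t-1}$ is at most $(2\kappa)^{-1}\cdot2\kappa\delta=\delta$. The loss is at most $2\kappa\le16\kappa M_j$.

*Case $M_j\le1/8$.* Apply Lemma 5.4 with $M=0$ in a probe and with $M=M_j$ otherwise. This gives
$$\mathbb P(C_t>\tau\mid\mathcal H_{t-1})/\delta-1\le f_tg_t+8\kappa^3(|b_t|+|g_t|^\beta)-M_j/(4\kappa).$$
By Lemma 5.3, the right side has mean at most $C\sqrt Dh_j^\beta-M_j/(4\kappa)$. This is nonpositive for either margin once $A$ is large, which proves safety. With margin (2), the right side is itself nonpositive on $\mathcal E$, which proves conditional safety. Since $\mathbb Eg_t=0$, the second inequality of Lemma 5.4 bounds the expected loss by $CM_j$.

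Combining the two cases, $\mathcal R(T)\le C\,\mathbb E\sum_tM_{j_t}$. Each round is a probe with probability $1/(2\kappa)$, independently of its level. So Lemma 5.1 gives
$$\mathbb E\sum_th_{j_t}^2=2\kappa\,\mathbb E\sum_{j=0}^Jn_jh_j^2\le CD\log T/\delta .$$
By Hölder's inequality, $\mathbb E\sum_th_{j_t}^q\le T^{1-q/2}(CD\log T/\delta)^{q/2}$ for $q\in[1,2]$. Take $q=\beta$ and $q=1$. □

## B Appendix: Lower Bounds

After rescaling the contexts, we may assume $L=2$ and $S\ge\sqrt d$. We always take $r_t(\alpha)=\alpha$. Three facts are used repeatedly.

*Nearly orthogonal vectors.* If $T^2\exp(-k\eta^2/2)\le1$, there are unit vectors $z_1,\dots,z_T\in\mathbb R^k$ with $|\langle z_n,z_l\rangle|\le\eta$ for $n\ne l$. This follows from Hoeffding's inequality for random sign vectors and a union bound.

*The zero dosage.* There $u=-m_t$ and $\phi_t(u)=-1$. Assumption 2 holds at this point whenever $f_t\le2$, because $1/m_t\in[4/3,4]$ and $|1-f_tm_t|\le1\le16m_t^\beta$.

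*Sine curves.* Put $q_m(0)=0$ and $q_m(\alpha)=\delta(1+\frac12\sin(\alpha-m))$ for $\alpha>0$. For $m\in[1/4,3/4]$, this curve satisfies Assumption 2 with $f=1/2$. At any dosage, the KL divergence between the outcomes under $q_m$ and $q_{m'}$ is at most
$$\frac{(q_m-q_{m'})^2}{q_{m'}(1-q_{m'})}\le\delta(m-m')^2.$$

### B.1 Proof of Proposition 4.1

Take $k=d-1$, $\eta=1/2$ and $X_n=(1,z_n)$. The base instance has $\mu^*=(1/2,0)$ and $p_n(\alpha)=2\delta\alpha$.

Alternative $t$ has $\mu^*=(1/2,-z_t/4)$. Then $m_t=1/4$, and $m_n\in[3/8,5/8]$ for $n\ne t$. Set $p_t(\alpha)=4\delta\alpha$. For $n\ne t$, let $p_n(\alpha)=2\delta\alpha$ on $[0,1/4]$, and continue along the line through $(1/4,\delta/2)$ and $(m_n,\delta)$.

These curves are admissible. Both slopes of $\phi_n$ lie in $[4/3,4]$, so $p_n\le4\delta$. The remainder in Assumption 2 vanishes for $|u|\le1/8$, and elsewhere it is at most $2|u|\le16u^2$.

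Consider the event that $t$ is the first round with a dosage above $1/4$. It has the same probability under the base instance and under alternative $t$. Under the alternative it is an overdose, so this probability is at most $T^{-2}$. Hence, under the base instance, all dosages are at most $1/4$ with probability at least $1-1/T$. The regret is at least $(T-1)/4-1/2$. □

### B.2 Proof of Lemma 6.1

Replace only the curve of patient $t$, by the one with
$$\phi_t(u)=su+|u|^\beta/4,\qquad s=1/m_t+m_t^{\beta-1}/4\in[4/3,17/4].$$
This function is increasing, and it satisfies $\phi_t(-m_t)=-1$, $\phi_t(u)/u\in[1,9/2]$ and $1+\phi_t\le5$. So we obtain another instance, in which $(\mathcal H_{t-1},\alpha_t)$ has the same law.

Safety on the new instance says $\mathbb E\phi_t(\alpha_t-m_t)\le0$, which gives the first claim. The conditional claim follows in the same way. For (6), note that $u+|u|^\beta/17\le1$ on the exceptional event. □

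### B.3 Two-point bounds

*Part 2 of Theorem 6.1.* Let the contexts cycle through the standard basis. Use sine curves, and let every coordinate of $\mu^*$ equal $1/2$. Put $\Delta=\frac14\min\{1,\sqrt{d/(\delta T)}\}$.

For a given $t$, form an alternative by lowering the coordinate used in round $t$ by $\Delta$. At most $T/d$ earlier rounds are affected. The two laws of $\mathcal H_{t-1}$ therefore have KL divergence at most $1/16$, and total variation distance at most $1/4$.

By Lemma 6.1, under the alternative, $\mathbb E[\alpha_t\mid\mathcal H_{t-1}]\le1/2-\Delta$ with probability at least $1-T^{-2}$. Under the base instance this event then has probability at least $1/2$. Under the base instance we also have $\mathbb E[\alpha_t\mid\mathcal H_{t-1}]\le1/2$ with probability at least $1-T^{-2}$. So round $t$ contributes at least $\Delta/2-T^{-2}\ge\Delta/4$ to its regret.

*Part 1 in low dimension.* Put $N=8\log T$, and suppose $d\le N^3+1$. Give all patients the same unit context. Use sine curves with $m=1/2$ or $m=1/2-\Delta$, where now $\Delta=\frac14\min\{1,(\delta T)^{-1/2}\}$.

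The total variation distance is again at most $1/4$. So the two values of $\mathbb E|\alpha_t-m|^\beta$ add up to at least $\frac34(\Delta/2)^\beta$. By (6) and $\Delta^\beta\ge1/(16T)$, one of the two instances has regret at least $cT\Delta^\beta$. Since $\mathfrak R_\beta\le16\,d^{3/2}T\Delta^\beta$, the claim follows.

### B.4 Part 1 of Theorem 6.1 in high dimension

Suppose $k=d-1\ge N^3$, and take $T$ large enough that $N\ge128$. Set
$$\eta=\sqrt{N/k}\le1/N,\qquad w=\min\Big\{N^{-2},\frac1{N\eta\sqrt{\delta T}}\Big\},\qquad\epsilon=\min\Big\{\frac18,\frac{w^\beta}{100\eta}\Big\}.$$
Substituting, and noting that $\mathfrak R_\beta\ge1$, we get
$$\epsilon\ge cN^{-7/2}\,\mathfrak R_\beta/T\ge cN^{-7/2}/T.\tag{10}$$

**Base instances.** Let $X_n=(1,z_n)$, with the $z_n$ chosen for this $\eta$. Draw $\theta\sim\mathcal N(0,N^2w^2I_k)$. Put $\mu^*=(1/2,\theta)$ and $m_n=1/2+\langle z_n,\theta\rangle$, and use the curves $q_{m_n}$.

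Let $\Omega$ be the event that $\max_n|\langle z_n,\theta\rangle|\le1/8$ and $\|\theta\|\le\sqrt k/8$. Since $Nw\le1/N$, Gaussian concentration gives $\mathbb P(\Omega^c)\le(2T+1)\exp(-N)$. On $\Omega$ we have a valid instance.

**Alternatives.** Fix $t$, and replace $\theta$ by $\theta-\epsilon z_t$ in $\mu^*$. The maximum tolerated dosages become $m_n'=m_n-\epsilon_n$, where $\epsilon_n=\epsilon\langle z_n,z_t\rangle$. Thus $\epsilon_t=\epsilon$, and $|\epsilon_n|\le w^\beta/100$ for $n\neq t$.

For $n\ge t$ use the curve $q_{m_n'}$. For $n<t$ use the rippled curve with $\tilde q_n(0)=0$ and
$$\tilde q_n(\alpha)=q_{m_n}(\alpha)+\frac\delta2\sin(\epsilon_n)\cos\frac{\alpha-m_n'}w\qquad(\alpha>0).$$
Then $\tilde q_n(m_n')=\delta$. At positive dosages, the corresponding $\phi$ satisfies
$$\phi'(u)=\tfrac12\cos(u-\epsilon_n)-\frac{\sin\epsilon_n}{2w}\sin\frac uw\in[1/4,1],$$
$$|\phi'(u)-\phi'(0)|\le\frac{|u|}2+\frac{w^{\beta-1}}{200}\min\{1,|u|/w\}\le|u|^{\beta-1}.$$
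So the alternative is also valid on $\Omega$.

**Adding one ripple at a time.** For $0\le n<t$, let $F_n(\theta)$ be the mean of $\alpha_t$ when patients $1,\dots,n$ have rippled curves and patients $n+1,\dots,t-1$ have base curves. This is defined for every $\theta\in\mathbb R^k$. We claim that
$$|\mathbb E_\theta(F_n-F_{n-1})|\le\exp(-N)\qquad(1\le n<t).\tag{11}$$

It suffices to prove this with the learner's randomness fixed. Then each dosage $\alpha_l(y)$ is a function of the outcomes $y_1,\dots,y_{l-1}$ and does not otherwise depend on $\theta$. Let $Q_l(y;\theta)$ be the probability of $y_l$ at that dosage. For $l\ne n$ it is the same in both experiments.

Writing the cosine as two exponentials gives $F_n-F_{n-1}=\frac\delta4\sin(\epsilon_n)(H_++H_-)$, where
$$H_\pm(\theta)=\sum_{y\in\{0,1\}^{t-1}}\alpha_t(y)\,(2y_n-1)\,\mathbb 1\{\alpha_n(y)>0\}\exp\Big(\pm\mathrm i\,\frac{\alpha_n(y)-m_n'}w\Big)\prod_{l<t,\;l\ne n}Q_l(y;\theta).$$

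These functions are entire in $\theta$, and bounded when $\operatorname{Im}\theta$ is bounded. By Cauchy's theorem in the direction $z_n$, we may shift the Gaussian integral of $H_\pm$ from $\theta$ to $\theta\mp\mathrm iNwz_n$. The shift has three effects.

1. The modulus of the Gaussian density is multiplied by $\exp(1/2)$.
2. The exponential in $H_\pm$ now has modulus $\exp(-N)$.
3. For $l\ne n$, both $m_l$ and $m_l'$ acquire an imaginary part $v$ with $|v|\le Nw\eta$. Hence $|v|\le w$ and $\delta v^2\le1/T$.

Let $p$ be the complex value of the toxicity probability of a patient $l\neq n$ at a positive dosage. Expand the sine and cosine into real and imaginary parts, and use $|v|\le w\le N^{-2}$ and $|\epsilon_l|\le w/100$. This gives
$$\delta/4\le\operatorname{Re}p\le2\delta,\qquad|\operatorname{Im}p|\le\frac\delta2\big(\sinh|v|+|\epsilon_l|\sinh(|v|/w)\big)\le\delta|v|.$$
Consequently
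$$|p|+|1-p|\le1+\frac{\delta^2v^2}2\Big(\frac4\delta+2\Big)\le1+\frac3T .$$
At dosage zero this sum equals $1$.

Now sum the moduli of the terms of $H_\pm$ over $y_{t-1}$, then $y_{t-2}$, and so on. The coordinate $y_n$ contributes a factor $2$, and every other coordinate contributes at most $1+3/T$. Hence $|\mathbb E_\theta H_\pm|\le2\exp(7/2-N)$. Since $\delta|\epsilon_n|\le1/500$, this proves (11).

**Conclusion.** For $\theta\in\Omega$, inequality (6) applied to the alternative gives $F_{t-1}(\theta)\le m_t-\epsilon+T^{-2}$. Summing (11) over $n$ and using (10), for large $T$,
$$\mathbb E_\theta\big[\mathbb 1_\Omega(m_t-F_0)\big]\ge\mathbb P(\Omega)(\epsilon-T^{-2})-T\exp(-N)-\mathbb P(\Omega^c)\ge\epsilon/2 .$$
Here $m_t-F_0$ is the regret of round $t$ on the base instance, and that instance does not depend on $t$. Summing over $t$ shows that some $\theta\in\Omega$ has regret at least $T\epsilon/2$. By (10), this proves the theorem. □

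## C Non-linear Case

Let $X_1,\dots,X_T$ enumerate $\mathbb F_2^k$, and put $\epsilon=1/(4\sqrt T)$. The class $\mathcal G$ consists of the constant $1/2$ and the functions
$$G_v(x)=\tfrac12-\epsilon(-1)^{v\cdot x},\qquad v\in\mathbb F_2^k .$$

**Eluder dimension.** In an eluder sequence (Russo & Van Roy, 2013), each point has a witnessing pair of functions. Their difference has modulus above some $\epsilon'$ at that point, and $\ell_2$ norm at most $\epsilon'$ on the earlier points.

In $\mathcal G$, the absolute difference of any two distinct functions takes a single nonzero value. A witnessing pair must therefore agree on all earlier points. After the first point, the pair has the form $(G_v,G_{v'})$, and so the new point lies outside the span of the earlier ones. The sequence thus has length at most $k+1$.

**Regret.** Let $\Phi$ be the standard normal distribution function. Take $r_n(\alpha)=\alpha$, $p_n(0)=0$, and $p_n(\alpha)=\Phi(\alpha-m_n+\Phi^{-1}(1/5))$ for $\alpha>0$. At positive dosages $\phi_n'\in[1/2,2]$ and $|\phi_n''|\le2$, so Assumption 2 holds.

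The outcomes can be generated by comparing the dosages with independent thresholds $W_n\sim\mathcal N(m_n,1)$. Hence $\alpha_t$ is a randomized function of $W=(W_1,\dots,W_T)$, and this function is the same for every member of $\mathcal G$.

Fix $t$. Let $P_0$ be the law of $W$ under the constant function. Let $P_1$ be its law under $G_v$, with $v$ uniform on $V=\{v:v\cdot X_t=0\}$. Since characters are orthogonal and $|V|\ge T/2$,
$$\chi^2(P_1\|P_0)=\frac{\exp(T\epsilon^2)-1}{|V|}\le\frac1{7T}.$$

Let $\Delta_t=\mathbb E_0(1/2-\alpha_t)$. The proof of Lemma 6.1 does not use linearity. It gives $\mathbb E_1(1/2-\alpha_t)\ge\epsilon$ and $\mathbb E_0(1/2-\alpha_t)^2\le17\Delta_t$. By Cauchy–Schwarz,
$$\epsilon\le\Delta_t+\sqrt{17\Delta_t/(7T)}.$$
So either $\Delta_t\ge\epsilon/2$ or $\Delta_t\ge7/(17\cdot64)$. In both cases $\Delta_t\ge1/(200\sqrt T)$. Summing over $t$ proves Theorem 7.1. □
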